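Claude

*Autonomous unpublished manuscript*

**Summary:** A fixed total is divided among n activities so as to minimize a sum of convex costs. If the costs have absolutely continuous fourth derivatives, then so has the minimum, on each bounded closed interval between the points where new activities enter. The second derivatives of the costs may vanish. No better integrability of the fifth derivative holds in general, even for infinitely differentiable costs.

# THE FIFTH DERIVATIVE OF THE MINIMUM IN A CONVEX ALLOCATION PROBLEM

## §1. Introduction.

This note concerns the smoothness of

$$g(b)=\min\Big\{\sum_{i=1}^n q_i(x_i)\ :\ x_i\ge 0,\ \sum_{i=1}^n x_i=b\Big\},\tag{1}$$

where the $q_i$ are convex on $[0,\infty)$. Thrall [6] treated functions of type A, which decrease to zero and have $q''(t)>0$ for $t>0$. (We absorb his weights into the $q_i$.) He found the minimizing vector, and showed in his Theorem 2 that $g''$ is continuous between the points where new coordinates become positive.

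Higher derivatives cause difficulty where some $q_i''$ vanishes, and for type A this can already happen at $t=0$. The question has been studied in terms of sums of plane convex sets. Kiselman [4] found the sharp class $C^{6,2/3}$ for analytic data. Without analyticity, $C^4$ is inherited, while Boman [2] showed that $C^\infty$ data need not give $C^{4,\alpha}$, for any prescribed $\alpha>0$. Belegradek and Jiang [1] survey these results and extend Boman's example.

To my knowledge $C^4$ has remained the best general conclusion, even for $C^\infty$ data. We prove that absolute continuity of the fourth derivative is also inherited, on each of Thrall's intervals and up to its endpoints (Theorem 2). Thus $g$ has an integrable fifth derivative there. Unless an entering function has $q''(0)=0<q'''(0)$, we also bound the integral with a constant independent of $n$ (Theorem 1). Theorems 3 and 4 determine the inherited Sobolev classes of integer order at least three, and show that the integrability cannot be improved. The last section treats convex sets.

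## §2. Notation and Preliminaries.

For a compact interval $I$, let $W^{k,p}(I)$ consist of the $C^{k-1}$ functions whose $(k-1)$st derivative is absolutely continuous and whose $k$th derivative lies in $L^p(I)$.

Let the $q_i$ be convex and $C^1$ on $[0,\infty)$, and put $\rho_i=q_i'(0)$. We recall the description of the minimizing vectors that underlies Theorem 1 of [6]. A feasible $x$ is minimizing if and only if there is a number $\mu$ with

$$q_i'(x_i)=\mu\quad(x_i>0),\qquad \rho_i\ge\mu\quad(x_i=0).\tag{2}$$

For strictly convex $q_i$ the minimizing vector $x(b)$ is unique, and (2) shows that its coordinates are nondecreasing in $b$. Since their sum is $b$, they are 1-Lipschitz. In general we add $\varepsilon t^2$ to each $q_i$ and let $\varepsilon\to0$. Ascoli's theorem then gives a choice $x(b)$ of minimizing vectors with the same two properties, and we fix it.

The function $\mu(b)=\min_i q_i'(x_i(b))$ is continuous, and by (2) it is a subgradient of the convex function $g$. Hence $g'=\mu$.

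We call $I=[b_0,b_1]$, where $0\le b_0<b_1$, a *regular interval* if $\mu$ takes none of the values $\rho_i$ in its interior. The set where $\mu$ takes none of these values consists of at most $n$ open intervals. A nonempty set $\{\mu=\rho_i\}$ is a point, or an interval on which $g$ is linear. For strictly convex costs it is a point, which we call an *entry point*.

On a regular interval each coordinate either vanishes identically or satisfies

$$q_i'(x_i(b))=\mu(b)\quad(b\in I),\qquad x_i(b)>0\quad(b_0<b\le b_1).\tag{3}$$

Indices of the second kind are *active*. When a regular interval is given, all sums run over its active indices.

We shall use the following fact.

**Lemma 1.** *Let $Z\subset I$ be closed. Let $Y$ be continuous on $I$, and locally absolutely continuous on $I\setminus Z$ with $Y'\in L^1(I\setminus Z)$. If $Y$ vanishes at every non-isolated point of $Z$, then $Y$ is absolutely continuous on $I$ and $Y'=0$ almost everywhere on $Z$.*

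Indeed, let $Z'$ be the closed set of non-isolated points of $Z$. Then $Y$ is locally absolutely continuous off $Z'$. The integral of $Y'$ vanishes over each complementary interval of $Z'$ with both ends in $Z'$. Hence $Y(d)-Y(c)=\int_{[c,d]\setminus Z'}Y'$ whenever $[c,d]\subset I$. Since $Z\setminus Z'$ is countable, the lemma follows.

## §3. Functions of Type C.

We say that $q$ is of *type C* if it is convex on $[0,\infty)$ and belongs to $W^{5,1}[0,R]$ for every $R$. Neither monotonicity nor strict convexity is required.

Write $a=q''\ge0$. We call $q$ *cubic* if $a(0)=0<a'(0)$. Apart from this case, every zero of $a$ is also a zero of $a'$, and we call it a *multiple zero*. Where $a>0$ we put

$$s=\frac{a'}{\sqrt a},\qquad E=a''-\frac{s^2}{2},\qquad m=\max\big(|s|,\sqrt{2|a''|}\big),\qquad \omega=\frac{m|E|}{\sqrt a}.\tag{4}$$

Then $s'=E/\sqrt a$ and $|E|\le m^2$, so that

$$|s|\,|E|\le\omega\sqrt a,\qquad |E|^{3/2}\le\omega\sqrt a.\tag{5}$$

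If $t$ tends to a multiple zero $t_0$ through points where $a>0$, then

$$s(t)^2\to2a''(t_0),\qquad a(t)^3=\big(\tfrac92a''(t_0)+o(1)\big)\big(q'(t)-q'(t_0)\big)^2.\tag{6}$$

When $a''(t_0)>0$ this follows from Taylor's formula, which also shows that $s(t)$ has the sign of $t-t_0$.

When $a''(t_0)=0$ we use Glaeser's argument [3]. Given $\varepsilon>0$, we have $|a''|\le\varepsilon$ near $t_0$. The step $-a'(t)/\varepsilon$ has length at most $|t-t_0|$, so it stays in the domain and near $t_0$. Therefore

$$0\le a\big(t-a'(t)/\varepsilon\big)\le a(t)-a'(t)^2/(2\varepsilon).$$

Thus $s^2\le2\varepsilon$ and $|(a^{3/2})'|\le\frac32\sqrt{2\varepsilon}\,a$ near $t_0$. Integration gives (6).

At multiple zeros we set $m=\sqrt{2a''}$ and $\omega=0$. Let $J\subset[0,\infty)$ be a compact interval, not containing $0$ if $q$ is cubic. By (6), $m$ is continuous on $J$. Put

$$T=\int_J|q^{(5)}|\,dt,\qquad K=\max_J m^2.\tag{7}$$

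**Lemma 2.** *For $q$ of type C and $J$ as above,*

$$\sum_{t\in J,\ a(t)=0}a''(t)\le\frac{T+K}{2},\qquad \int_J\omega\,dt\le5T+4K.\tag{8}$$

For the first inequality take zeros $t_1<\dots<t_k$ of $a$ in $J$. By Rolle's theorem $a''$ vanishes between any two of them, so

$$a''(t_j)+a''(t_{j+1})\le\int_{t_j}^{t_{j+1}}|a'''|.$$

We add these inequalities and use $a''(t_1)+a''(t_k)\le K$.

For the second we introduce

$$\Phi(s,\beta)=\int_0^s\operatorname{sgn}(2\beta-v^2)\,\max\big(|v|,\sqrt{2|\beta|}\big)\,dv.$$

This function is odd in $s$, and for $s\ge0$ it equals

$$\begin{cases}\operatorname{sgn}(\beta)\,s\sqrt{2|\beta|}&\text{if }s^2\le2|\beta|,\\ 3\beta-s^2/2&\text{if }0\le2\beta\le s^2,\\ \beta-s^2/2&\text{if }-s^2\le2\beta\le0.\end{cases}$$

So $\Phi$ is locally Lipschitz, and it is 3-Lipschitz in $\beta$. The function $\varphi(t)=\Phi(s(t),a''(t))$ is therefore locally absolutely continuous where $a>0$, and $|\varphi|\le m^2$.

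With the second argument held fixed, its derivative at $t$ is $\operatorname{sgn}(E)\,m\,s'=\omega$. This is true also when $E(t)=0$, since then $s'(t)=0$. Consequently

$$\varphi'\ge\omega-3|a'''|\qquad\text{almost everywhere on }\{a>0\}.$$

Integrate over each component of $J\cap\{a>0\}$. The two ends of $J$ contribute boundary terms of at most $K$ each. A zero $t$ of $a$ is an end of at most two components, and contributes at most $2a''(t)$ to each. Hence $\int_J\omega\le3T+2K+2(T+K)$, which proves the lemma.

## §4. The Minimization Problem.

Let the $q_i$ be of type C and let $I=[b_0,b_1]$ be regular. The symbols $a_i,a_i',a_i'',a_i''',s_i,E_i,\omega_i$ now denote the functions of §3 evaluated at $x_i(b)$. Other primes denote differentiation in $b$.

Let $P$ be the relatively open subset of $I$ on which all active $a_i$ are positive, and let $Z=I\setminus P$. On $P$ put

$$h=\Big(\sum\frac1{a_i}\Big)^{-1},\qquad w_i=\frac h{a_i},\qquad\text{so that}\quad\sum w_i=1.\tag{9}$$

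Setting $h=0$ on $Z$ makes $h$ continuous. By (3) and the inverse function theorem, $\mu$ and the $x_i$ are locally of class $W^{4,1}$ on $P$, and there $\mu'=h$ and $x_i'=w_i$.

We first compute the derivatives of $g$ on $P$. Put

$$u_i=s_iw_i^{3/2},\quad e_i=E_iw_i^3,\quad \bar u=\sum w_iu_i,\quad v_i=u_i-\bar u,\quad V=\sum w_iv_i^2.$$

Thus $\sum w_iv_i=0$ and $a_i''w_i^3=e_i+u_i^2/2$. Let a dot denote the operator $\sqrt h\,d/db$. Then $\dot a_i=a_iu_i$ and $\dot s_i=E_iw_i^{3/2}$, and (9) gives

$$\dot h=h\bar u,\qquad \dot w_i=-w_iv_i,\qquad \dot u_i=e_i-\tfrac32u_iv_i.\tag{10}$$

It follows that $\dot{\bar u}=\sum w_ie_i-\frac52V$. Writing $G=h'$ and $F=h''$ on $P$, we obtain

$$G=\sqrt h\,\bar u=\sum a_i'w_i^3,\qquad F=\tfrac12\bar u^2+\dot{\bar u}=\sum a_i''w_i^4-3V.\tag{11}$$

Note that $V\le\sum w_iu_i^2=\sum w_i^4s_i^2$. By (10) we have, almost everywhere on $P$,

$$\Big(\sum a_i''w_i^4\Big)^{\displaystyle\cdot}=\sqrt h\sum a_i'''w_i^5-4\sum w_ie_iv_i-2\sum w_iu_i^2v_i,$$

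$$\dot V=2\sum w_ie_iv_i-\sum w_iv_i^3-3\sum w_iu_iv_i^2.$$

Since $\sum w_iv_i=0$, we may replace $\sum w_iu_i^2v_i$ by $\sum w_i(u_i+\bar u)v_i^2$. The result is

$$\dot F=\sqrt h\sum a_i'''w_i^5-10\sum w_ie_iv_i+5\sum w_i(2u_i-\bar u)v_i^2.\tag{12}$$

To control the last two sums we introduce

$$Q=\sum w_i(|u_i|+|\bar u|)v_i^2,\qquad L=\sum w_iu_i|u_i|=\sum w_i^4s_i|s_i|.$$

The equation for $w_i$ in (10) has the form of the replicator equation of population genetics, and we borrow the familiar device of differentiating a mean to produce a covariance:

$$\dot L=2\sum w_i|u_i|e_i-4\sum w_iv_i\big(u_i|u_i|-\bar u|\bar u|\big).$$

For all real $y,z$ we have $(y-z)(y|y|-z|z|)\ge\frac12(|y|+|z|)(y-z)^2$. Hence

$$Q\le\sum w_i|u_i||e_i|-\tfrac12\dot L.$$

By (5), both $w_i|u_i||e_i|$ and $w_i|e_i|^{3/2}$ are at most $\sqrt h\,w_i^5\omega_i$. In particular

$$Q/\sqrt h\le\sum w_i^5\omega_i-\tfrac12L'.\tag{13}$$

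Young's inequality gives $|e_iv_i|\le\frac23|e_i|^{3/2}+\frac13|v_i|^3$, and $\sum w_i|v_i|^3\le Q$. The last two terms of (12) together therefore have absolute value at most $\frac{20}3\sum w_i|e_i|^{3/2}+\frac{40}3Q$. With (13) this yields the basic inequality

$$|F'|\le\sum w_i^5\big(|a_i'''|+20\,\omega_i\big)-\tfrac{20}3L'\qquad\text{almost everywhere on }P.\tag{14}$$

Next we find the limit of $F$ at a point $b_*\in Z$. Let $D=D(b_*)$ be the set of active $i$ for which $x_i(b_*)$ is a multiple zero of $q_i''$. Suppose that $D$ is not empty; this is automatic if $b_*>b_0$. Put $\beta_i=q_i^{(4)}(x_i(b_*))$ and

$$\kappa(b_*)=\Big(\sum_{i\in D}\beta_i^{-1/3}\Big)^{-3},\tag{15}$$

with the value $0$ if some $\beta_i$, $i\in D$, vanishes. We claim that

$$G(b)\to0,\qquad F(b)\to\kappa(b_*)\qquad(b\to b_*,\ b\in P).\tag{16}$$

Let $\delta=|\mu(b)-\mu(b_*)|$. By (3) and (6),

$$a_i^3=\big(\tfrac92\beta_i+o(1)\big)\delta^2\qquad(i\in D),\tag{17}$$

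so $h=O(\delta^{2/3})$. For $i\notin D$ there are two possibilities. Either $a_i$ has a positive limit, or $q_i$ is cubic and $x_i(b_*)=0$. In the latter case $a_i$ is comparable with $x_i$, and $\delta$ with $x_i^2$, whence

$$w_i=O(x_i^{1/3}),\qquad s_i^2=O(x_i^{-1}),\qquad\omega_i=O(x_i^{-2}).\tag{18}$$

In both cases $w_i\to0$ and $w_iu_i^2=w_i^4s_i^2\to0$. Thus $\bar u$ is bounded, $G\to0$, and the indices outside $D$ contribute nothing to the limit of $F$.

Suppose that $\beta_i>0$ for all $i\in D$. Then (17) gives $w_i\to(\kappa/\beta_i)^{1/3}$. On either side of $b_*$ the $u_i$, $i\in D$, have a common limit $\pm\sqrt{2\kappa}$. So $V\to0$ and $F\to\sum_D\beta_i(\kappa/\beta_i)^{4/3}=\kappa$.

Suppose instead that $\beta_j=0$ for some $j\in D$. For $i\in D$ with $\beta_i>0$ we have $w_i\le a_j/a_i\to0$. For $i\in D$ with $\beta_i=0$ both $a_i''$ and $s_i$ tend to zero. So $F\to0$, and (16) is proved.

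We now integrate, under the following condition:

$$\text{no active cubic function }q_i\text{ has }x_i(b_0)=0.\tag{19}$$

Let $T_i,K_i$ be the numbers (7) for $q_i$ on $J_i=x_i(I)$. Since $dx_i=w_i\,db$ on $P$ and $w_i\le1$, Lemma 2 gives

$$\int_Pw_i^5|a_i'''|\,db\le T_i,\qquad\int_Pw_i^5\omega_i\,db\le5T_i+4K_i.\tag{20}$$

It remains to add up the boundary values of $L$ over the components of $P$. At an end of $I$ we use $|L|\le\sum K_i$. Any other end $b_*$ lies in $Z$, and there $\limsup|L|\le\sum_{i\in D}2\beta_i$. Each $x_i$ maps the interiors of distinct components onto disjoint open intervals, so a given zero of $q_i''$ is used at most twice. By Lemma 2 the boundary values total at most

$$\sum\big(2K_i+2(T_i+K_i)\big)=\sum(2T_i+4K_i).\tag{21}$$

From (13), (14), (20) and (21) we get

$$\int_P|F'|\,db\le115\sum(T_i+K_i),\qquad\int_P\frac Q{\sqrt h}\,db\le6\sum(T_i+K_i).\tag{22}$$

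Under (19), $D(b_*)$ is nonempty for every $b_*\in Z$. Extend $G$ by $0$ and $F$ by $\kappa$ to $Z$.

A point $b_*$ with $\kappa(b_*)>0$ is isolated in $Z$. For in that case each active $q_i''$ is positive in a punctured neighborhood of $x_i(b_*)$. A small change in $b$ changes some $x_i$, hence $\mu$, hence every active $x_i$.

So $F$, $G$ and $h$ vanish at the non-isolated points of $Z$, and by (16) they are continuous on $I$. Lemma 1 shows that they are absolutely continuous, with $h'=G$ and $G'=F$. Finally, $\mu$ is Lipschitz and $\mu'=a_ix_i'$ almost everywhere for every active $i$. Hence $\mu'=0=h$ almost everywhere on $Z$, and $g''=h$ throughout $I$.

Since $a_i|x_i''|^3/x_i'=w_i|v_i|^3/\sqrt h$ on $P$, we have proved the following.

**Theorem 1.** *Let $q_1,\dots,q_n$ be of type C, and let $I$ be a regular interval satisfying (19). Then $g\in W^{5,1}(I)$, and*

$$\int_I|g^{(5)}|\,db\le115\sum_i(T_i+K_i).\tag{23}$$

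*The minimizing vector satisfies*

$$\sum_i\int_Pq_i''(x_i)\,\frac{|x_i''|^3}{x_i'}\,db\le6\sum_i(T_i+K_i).$$

*Here the sums run over the active indices, $P=\{b\in I:g''(b)>0\}$, and $T_i,K_i$ are given by (7) on $x_i(I)$.*

The smoothness assertion does not require (19).

**Theorem 2.** *Let $q_1,\dots,q_n$ be of type C. Then $g\in W^{5,1}(I)$ for every regular interval $I$. In particular $g''$, $g'''$ and $g^{(4)}$ have finite one-sided limits at its ends. On $I$ we have $g''=h$. At each $b\in I$ with $D(b)\ne\emptyset$ we have $g'''(b)=0$ and $g^{(4)}(b)=\kappa(b)$, derivatives at the ends being taken from within $I$.*

The case (19) has been treated, so suppose that some active cubic function has $x_i(b_0)=0$. Call such indices *exceptional*. Theorem 1 applies on $[b,b_1]$ for every $b\in(b_0,b_1)$. It is therefore enough to show that $g^{(5)}$ is integrable near $b_0$, and we may shorten $I$. The formulas at $b_0$ will follow by continuity and (16). Indeed $\mu(b)>\mu(b_0)$ for $b>b_0$, so $P$ accumulates at $b_0$.

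Suppose first that $D(b_0)\neq\emptyset$. Shorten $I$ so that, for each exceptional $i$, (18) holds on $P$ and $a_i>0$ for $b>b_0$. Then

$$\int_Pw_i^5\omega_i\,db\le C\int_0^{x_i(b_1)}t^{4/3-2}\,dt<\infty.$$

Also $w_i^4s_i^2$ is bounded and tends to zero at every point of $Z$. So the exceptional indices contribute a finite amount to the integral of (14), including its boundary terms. The other indices are estimated by (20) and (21) as before. Hence $F'\in L^1(P)$. Since $g^{(5)}=0$ almost everywhere on $Z$, this case is finished.

Suppose now that $D(b_0)=\emptyset$. We use $z=\sqrt{\mu-\mu(b_0)}$ as a variable. Let $S$ be the class of functions $y$ that, for some $\eta>0$, are $C^2$ on $[0,\eta]$, are locally $W^{4,1}$ on $(0,\eta]$, and satisfy

$$y(0)=0,\qquad\int_0^\eta\big(|y'''|+t|y^{(4)}|\big)\,dt<\infty.$$

This class is closed under addition. It is also closed under inversion when $y'(0)>0$. For the third and fourth derivatives of the inverse are bounded by $C(1+|y'''|)$ and $C(1+|y'''|+|y^{(4)}|)$, and the two variables are comparable.

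Put $\lambda_i(t)=q_i'(x_i(b_0)+t)-\mu(b_0)$, a function of class $W^{4,1}$. For an exceptional index write $\lambda_i(t)=t^2M(t)$, where

$$M(t)=\int_0^1(1-v)\lambda_i''(vt)\,dv.$$

Then $M$ is $C^1$ and positive near $0$, and for $t>0$

$$M''(t)=t^{-4}\int_0^t(t-\tau)\tau^2\lambda_i^{(4)}(\tau)\,d\tau.$$

Hence $tM''(t)\to0$ as $t\to0$, and

$$|M''|+t|M'''|+t^2|M^{(4)}|\le C\Big(|\lambda_i^{(4)}(t)|+t^{-3}\int_0^t\tau^2|\lambda_i^{(4)}(\tau)|\,d\tau\Big).\tag{24}$$

The right side is integrable by Fubini's theorem. The function $y=\sqrt{\lambda_i}=t\sqrt M$ is $C^2$ up to $0$, and

$$|y'''|+t|y^{(4)}|\le C\big(1+|M''|+t|M'''|+t^2|M^{(4)}|+(tM'')^2\big).$$

Thus $y\in S$ and $y'(0)>0$. Since $z=y(x_i)$, the coordinate $x_i$ is a function of $z$ of class $S$, with positive derivative at $0$.

For every other active index, $\lambda_i'(0)>0$. Then $x_i-x_i(b_0)=\lambda_i^{-1}(z^2)$ is of class $S$, with derivative zero at $0$.

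By addition and inversion, $z$ is a function of $b-b_0$ of class $S$. Therefore

$$g^{(5)}=(z^2)^{(4)}=2zz^{(4)}+8z'z'''+6(z'')^2$$

is integrable. This completes the proof of Theorem 2.

Comparison of the formulas on the two sides of an entry point gives the following counterpart of Thrall's continuity criterion.

**Corollary 1.** *Let the $q_i$ be strictly convex and of type C, and let $y>0$ be an entry point. Then $g''$ is continuous at $y$ if and only if $g''(y-)=0$. In that case $g$ is $C^3$ near $y$, and it is $W^{5,1}$ near $y$ if and only if (15) has the same value for the left and right active sets.*

Indeed, the active set grows at $y$. By (9), $g''(y+)<g''(y-)$ unless both are zero. If $g''(y-)=0$, then $D(y)$ is nonempty on both sides, and Theorem 2 gives the rest.

## §5. Functions of Other Classes.

Call $W^{k,p}$ *inherited* if the following holds. Whenever the $q_i$ are convex and belong to $W^{k,p}[0,R]$ for every $R$, the function $g$ belongs to $W^{k,p}(I)$ for every compact interval $I$ on which $\mu$ takes none of the values $\rho_i$.

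**Theorem 3.** *Let $k\ge3$ be an integer and $1\le p\le\infty$. Then $W^{k,p}$ is inherited if and only if $k\le4$ or $(k,p)=(5,1)$.*

The case $(5,1)$ is contained in Theorem 1. The other cases with $k\ge5$ fail by Theorem 4 below, with $\Psi(z)=z\log(1+z)$. For $k=3,4$ we have $g''=h$ as in §4, and the formulas (11) hold on $P$ as far as the derivatives exist.

For $k=3$, Jensen's inequality gives $|G|^p\le\sum w_i|a_i'|^p$ when $p<\infty$, and $G$ is bounded when $p=\infty$. Since $dx_i=w_i\,db$, we get $G\in L^p(P)$. Lemma 1 now applies to $h$.

For $k=4$, the function $G=\sum a_i'w_i^3$ tends to zero at each point of $Z$, because there either $a_i'\to0$ or $w_i\to0$. By Lemma 1, applied to $G$ and $h$, it suffices to prove $F\in L^p(P)$.

If $p=1$, we integrate (11) over the components of $P$ and use $V\ge0$. This gives

$$3\int_PV\,db\le\sum\int_{J_i}|q_i^{(4)}|\,dt+2\max|G|,$$

so $F$ is integrable.

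If $p>1$, we use $|F|\le\sum w_i(|a_i''|+3s_i^2)$. Lions and Villani [5] proved that the square root of a nonnegative function in $W^{2,p}(\mathbb R)$, $1<p<\infty$, has its derivative in $L^{2p}$. The case $p=\infty$ is Glaeser's inequality [3]. Here $J_i\subset(0,\infty)$, so we can apply these results to $q_i''$ times a smooth cutoff. We get $s_i^2\in L^p(J_i)$, and then $F\in L^p(P)$ as in the case $k=3$.

## §6. The Fourth Power Case and the Flat Case.

The estimate (23) has the right order in $n$. For $n\ge2$ take $q_i(t)=(t-n)^4+it$, and let $I$ be the interval where $1\le\mu\le n$. All indices are active, $T_i=0$ and $K_i=48$.

At the $n$ points where $\mu$ is an integer, Theorem 2 gives $g'''=0$ and $g^{(4)}=24$. By Rolle's theorem $g^{(4)}$ vanishes between consecutive ones. Hence $\int_I|g^{(5)}|\ge48(n-1)$, while $\sum(T_i+K_i)=48n$.

The integrability is also best possible. The construction below is a variant of Boman's [2], which uses functions that are infinitely flat at a point to defeat Hölder conditions.

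**Theorem 4.** *Let $\Psi\ge0$ be continuous on $[0,\infty)$, with $\Psi(z)/z\to\infty$ as $z\to\infty$. There are strictly convex $q_1,q_2\in C^\infty[0,\infty)$ and a regular interval $I$ with*

$$\int_I\Psi(|g^{(5)}|)\,db=\infty.$$

*One may require either that $q_1,q_2$ be of type A, or that $\mu$ take neither of the values $\rho_i$ on $I$.*

Take $\theta=0$ for the first requirement and $\theta=1$ for the second. For $k\ge1$ put

$$t_k=\theta+2^{-k},\qquad r_k=2^{-k-2},\qquad\varepsilon_k=2^{-k^2}.$$

Let $A\ge0$ be a $C^\infty$ function, equal to $e^{-t}$ for large $t$, whose zeros are exactly $\theta$ and the $t_k$, all of infinite order. Let $\chi_0,\chi_1,\chi_2$ be even nonnegative $C^\infty$ functions with support in $[-1,1]$ and integral $1$, equal near the origin to $1$, $t^2$ and $0$ respectively. For numbers $0<\delta_k\le\frac12$ and $j=1,2$ define

$$a_j(t)=A(t)+\sum_k\varepsilon_k\big[(1-\delta_k)\chi_j+\delta_k\chi_0\big]\Big(\frac{t-t_k}{r_k}\Big),\qquad q_j(t)=\int_t^\infty(\tau-t)a_j(\tau)\,d\tau.$$

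The terms of the sum have disjoint supports, and $\varepsilon_kr_k^{-N}\to0$ for every $N$. So the $q_j$ are $C^\infty$ for every choice of the $\delta_k$. They decrease to zero, and $q_j''=a_j>0$ except at $\theta$.

The $\chi_j$ are even and have equal integrals, so $q_1'$ and $q_2'$ agree at $0$ and at every $t_k$. Thus $I=[2\theta,2\theta+2]$ is regular, and $x(2t_k)=(t_k,t_k)$. At this point $w_1=w_2=\frac12$, $a_1'=a_2'=a_2''=0$ and $a_1''\ge\varepsilon_k/r_k^2$. By (11),

$$g'''(2t_k)=0,\qquad g^{(4)}(2t_k)\ge c_k:=\frac{\varepsilon_k}{16r_k^2}.$$

Choose $0<\ell_k<r_k$ so small that the following two conditions hold:

- On $[t_k,t_k+\ell_k]$ the term in $\chi_2$ vanishes and $A\le c_k\ell_k^2/16$.
- We have $\Psi(z)\ge2z/c_k$ for $z\ge c_k/(4\ell_k)$.

Then choose $\delta_k$ so small that $a_2\le c_k\ell_k^2/8$ on $[t_k,t_k+\ell_k]$.

Since $x_2$ is nondecreasing and 1-Lipschitz, $0\le g''\le c_k\ell_k^2/8$ on $I_k=[2t_k,2t_k+\ell_k]$. By Taylor's formula $g^{(4)}\le c_k/4$ somewhere in $I_k$, so $\int_{I_k}|g^{(5)}|\ge3c_k/4$. The points where $|g^{(5)}|<c_k/(4\ell_k)$ account for at most $c_k/4$ of this integral. Hence $\int_{I_k}\Psi(|g^{(5)}|)\ge1$. The $I_k$ are disjoint subintervals of $I$, and the theorem follows.

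## §7. A Problem on Convex Sets.

Say that a plane convex body is of class $W^{5,1}$ if its boundary is locally the graph of a function of that class. By the inverse function theorem, any Cartesian coordinates in which the tangent is not vertical may be used.

Take $n$ such bodies and a boundary point $\zeta$ of their sum. Choose coordinates in which $\zeta$ is a lowest point of the sum. The lower boundary of the $i$th body is the graph of a convex function whose slope runs continuously from $-\infty$ to $\infty$. Translate the body so that the slope at $t=0$ is $-1$. Multiply the second derivative by a smooth cutoff, to obtain a function $q_i$ of type C that agrees with the boundary from $t=0$ to the last point of slope $1$. All the $\rho_i$ equal $-1$.

Wherever $|g'(b)|<1$, the points $(x_i(b),q_i(x_i(b)))$ lie on the lower boundaries of the bodies and have parallel tangents. Their sum $(b,g(b))$ therefore lies on the lower boundary of the sum. The point $\zeta$ is a sum of lowest points, so (2) gives $g'=0$ at its abscissa. Theorem 1 applies on an interval about that abscissa, and we obtain our last result.

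**Corollary 2.** *A finite sum of plane convex bodies of class $W^{5,1}$ is of class $W^{5,1}$. In particular, the boundary of a sum of $C^5$ plane convex bodies is locally the graph of a function with absolutely continuous fourth derivative.*
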